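# Limiting cluster frequencies for Pitman–Yor urns with Potts interaction

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian nonparametric priors are often combined with a Markov random field so that neighbouring observations tend to share a cluster. Lü, Arbel and Forbes gave a predictive rule for this combination and used it to bound the number of clusters. We ask which cluster *frequencies* the rule can produce, and we give a complete list for connected graphs of finite range. A vector is a possible limit, for some graph and some positive interaction, exactly when it is a finitely supported probability vector whose largest entry is either equal to one or smaller than one half. Thus an arbitrarily weak interaction leaves only finitely many macroscopic clusters in the limit, and their number is never two. On some periodic graphs the frequencies can fail to converge. On the square lattice scanned row by row with helical boundary conditions, the frequency of a single cluster tends to one almost surely, at every positive interaction.

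**Keywords** Bayesian nonparametrics · Markov random fields · Predictive distribution · Reinforced processes · Stochastic approximation

## 1 Introduction

Under a Dirichlet or Pitman–Yor (PY) process, a new observation joins a cluster with probability roughly proportional to its size. This rich-get-richer mechanism is finely balanced. The cluster frequencies converge, infinitely many of the limits are positive, and the largest is not bounded away from zero or one [17].

For spatial data, Lü, Arbel and Forbes [11] combine the PY process with a Markov random field (MRF) of Potts type. In their predictive rule, the weight of a cluster is multiplied by $e^\beta$ for each neighbour of the new observation that it contains. They show that the expected number of clusters still diverges on graphs of bounded degree. This count does not distinguish a region of an image from a stray pixel. We therefore ask how the observations are shared among the clusters in the long run.

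Both ingredients of the rule are attractive and treat all labels alike, so one may expect the largest cluster to take everything. We prove this on scanned square lattices. We also prove it on every connected graph of finite range, for a cluster that holds a clear majority late enough. Below one half the expectation is wrong: suitable graphs stabilise any finite frequency vector, or keep the frequencies moving forever.

Section 2 reviews earlier work and Section 3 defines the process. Section 4 classifies the possible limits, and Section 5 treats image graphs. Proofs are given in the Appendix.

## 2 Related work

Potts interactions have been added to nonparametric partition priors in [14, 19, 18]. The closest work is [11], whose Proposition 2 bounds the expected number of clusters from below. We know of no earlier description of the limiting frequencies for its predictive rule.

Nonlinear urns are classically studied by stochastic approximation [9, 15]. On a path, and with finitely many labels, the rule considered here is a vertex-reinforced random walk [16, 3]. Antunović, Mossel and Rácz [1] determine the limiting proportions of two types that spread through neighbours in a preferential attachment graph. With three types, non-convergence has been obtained from cyclic interactions of rock–paper–scissors type [8, 5]. In these works the behaviour changes with the reinforcement rule. Here the rule is fixed, attractive and invariant under all permutations of the labels. The graph varies, and the number of labels is unbounded.

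Several of our tools are borrowed. We use the Poisson equation method of [4] and the two-step argument of [15] for escaping unstable points. Lemma 4 adapts an inequality of Moore and Shannon [12] to dependent variables. Lemma 8 belongs to the theory of the dual discriminator [7, 2], and we implement its formulas by von Neumann's multiplexing [13]. The lattice result uses the link between cellular automata and Gibbs measures [10], together with the random-cluster expansion [6].

## 3 The PY-MRF urn

### 3.1 Predictive rule

Let $\mathcal G$ be a graph on $\{1,2,\dots\}$. The *parents* of $i$ are its neighbours $j<i$. We call $\mathcal G$ *admissible* if it is connected and has finite *range* $L$, meaning that $|i-j|\le L$ for every edge. An image of fixed width scanned row by row is an example.

Fix $\sigma\in[0,1)$, $\alpha>-\sigma$ and $\beta>0$. Suppose that the labels $z_1,\dots,z_n$ form $K_n$ clusters, numbered by order of appearance, with sizes $N_k(n)$. Define a probability vector $x(n)$ by

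$$x_0(n)=\frac{\alpha+\sigma K_n}{n+\alpha},\qquad x_k(n)=\frac{N_k(n)-\sigma}{n+\alpha}\quad(1\le k\le K_n),$$

with all other entries zero. Let $\tilde n_{i,k}$ be the number of parents of $i$ with label $k\ge1$, and put $\tilde n_{i,0}=0$. For a probability vector $x$, set

$$Q_i^x(k)=\frac{x_k\,e^{\beta\tilde n_{i,k}}}{Z_i},\qquad Z_i=\sum_{l\ge0}x_l\,e^{\beta\tilde n_{i,l}}.\tag{1}$$

The *PY-MRF urn* starts from $z_1=1$ and draws $z_i$ from $Q_i^{x(i-1)}$. The outcome $0$ opens a new cluster, which receives the label $K_{i-1}+1$. This is Eq. (25) of [11]. We write $p(n)=(p_1(n),p_2(n),\dots)$ for the frequencies $N_k(n)/n$ in decreasing order.

*Remark 1* We study the process obtained by iterating (1), which is the one used in the proof of [11, Proposition 2]. The normalisers $Z_i$ depend on the labels, so its law generally differs from that of a Potts prior normalised once on a fixed finite graph. We make no claim about the latter.

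### 3.2 Frozen weights

Let $\mathcal X$ be the set of finitely supported probability vectors on $\{0,1,\dots\}$, with the $\ell^1$ norm. For $x\in\mathcal X$, the *frozen chain* draws every $z_i$ from $Q_i^x$ and keeps the label $0$ as it is. Write $\mathbb P_x$ and $\mathbb E_x$ for its law and expectation, and set

$$\phi_k^i(x)=\mathbb E_x\big[e^{\beta\tilde n_{i,k}}/Z_i\big],\qquad f_k^i(x)=x_k\phi_k^i(x),\qquad b^i(x)=f^i(x)-x.$$

Then $f^i(x)$ is the law of $z_i$. The weights of the urn move slowly, so $b^i$ acts as their drift. For $\beta=0$ this drift vanishes.

## 4 Limiting frequencies for a PY-MRF urn

Convergence of $p(n)$ is understood coordinatewise. The first theorem holds on every admissible graph and is proved in Appendix A.3.

**Theorem 1 (Constraints on the frequencies)** *Let $\mathcal G$ be admissible with range $L$, and let $\beta>0$.*

*(i) Almost surely, either $p_1(n)\to1$ or $\limsup p_1(n)\le1/2$. The first case has positive probability.*

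*(ii) There is $\delta=\delta(\beta,L)>0$ such that, almost surely, if $p(n)$ converges to some $p$, then $\sum_jp_j=1$, every nonzero $p_j$ is at least $\delta$, and $p_1\ne1/2$.*

*Remark 2* The bound $1/\delta$ on the number of macroscopic clusters does not depend on $\alpha$ or $\sigma$.

There are no other constraints, as the next theorem shows. Its proof is in Appendix A.4.

**Theorem 2 (Coexistence and non-convergence)**

*(i) Let $p_1\ge\dots\ge p_q>0$ sum to one, with $p_1<1/2$, and let $e^\beta>p_1/p_q$. There is an admissible graph on which $p(n)\to(p_1,\dots,p_q,0,\dots)$ with positive probability.*

*(ii) For every $\beta>0$, there is a periodic admissible graph on which $p(n)$ fails to converge with positive probability.*

**Corollary 1 (Possible limits)** *Fix $\alpha$ and $\sigma$. A nonincreasing sequence $p$ satisfies $\mathbb P(p(n)\to p)>0$, for some admissible graph and some $\beta>0$, if and only if it is a finitely supported probability vector with $p_1=1$ or $p_1<1/2$.*

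*Remark 3* Uniform vectors on $q\ge3$ labels satisfy the assumption of Theorem 2(i) for every $\beta>0$. Hence, at each fixed $\beta>0$, the possible numbers of macroscopic clusters in a limit are exactly $1,3,4,5,\dots$

*Remark 4* The threshold has the following origin. A cluster does worst when all its rivals are merged. The resulting two-label chain is monotone, and it amplifies a majority. With three labels monotonicity is lost, since two groups of parents can outvote a larger third group only when they agree. A graph can use this to test labels for equality, estimate the frequencies, and favour a cluster that has fallen behind.

## 5 Application to image graphs

For a finite set $S$ of positive integers, let $\mathcal G_S$ be the graph in which $i\sim j$ when $|i-j|\in S$. The choice $S=\{1,W\}$ gives the four-neighbour lattice of width $W$, scanned row by row, with the last pixel of each row joined to the first pixel of the next. These are helical boundary conditions. The following theorem is proved in Appendix A.5.

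**Theorem 3 (Monopoly)** *We have $p_1(n)\to1$ almost surely in each of the following cases.*

*(i) The graph is a connected $\mathcal G_S$ with $S=r-S$ for some integer $r$, and $\beta>0$ is arbitrary. This includes $S=\{1,W\}$ and $S=\{1,\dots,L\}$.*

*(ii) The graph is admissible, every vertex has at most $D$ parents, and $0<\beta\le\beta_0(D)$, where $\beta_0(D)>0$ depends only on $D$.*

*Remark 5* Part (ii) covers free boundaries, eight-neighbour lattices and three-dimensional scans, with a threshold that does not depend on the width. Monopoly is compatible with the lower bounds of [11]: new clusters keep appearing, but all clusters except one together hold $o(n)$ observations.

## 6 Conclusion and perspectives

Any positive Potts interaction removes the infinite sequence of positive limiting frequencies of the PY urn. On scanned square lattices one cluster takes over. Across all admissible graphs, one half is the exact threshold above which this is forced.

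We have not determined the set of possible limits at a fixed $\beta$ when $p_1/p_q\ge e^\beta$. We also leave open monopoly on lattices with free boundaries at large $\beta$, and the case of unbounded range.

## A Appendix

The letters $c,C$ denote positive constants that do not depend on time or on the labels, and $\mathcal F_n$ is generated by $z_1,\dots,z_n$. Put $\gamma_i=1/(i+\alpha)$ and $x_*=\max_{k\ge1}x_k$, and let $e_k$ be the $k$th unit vector.

Let $\chi_i=1$ if $i$ has a parent and $\chi_i=0$ otherwise. If $\chi_i=0$ then $b^i=0$. By connectedness, one of $n+1,\dots,n+L$ has a parent for each $n\ge1$, so $\sum\gamma_i\chi_i=\infty$. We often use

$$e^{-\beta L}x_k\le Q_i^x(k)\le e^{\beta L}x_k.\tag{2}$$

Also $\|x(n)-x(n-1)\|=O(1/n)$, and $x_k(n)=N_k(n)/n+O(1/n)$ uniformly in $k\ge1$.

### A.1 Stochastic approximation

Let $s_i$ denote the last $L$ labels at time $i$.

**Lemma 1** *The law of $s_i$ under $\mathbb P_x$ has first and second derivatives in $x$ that are bounded uniformly in $i$. Restart the frozen chain from any value $s_n=s$. For $i>n$, the difference between the law of $z_i$ and $f^i(x)$ has norm and Lipschitz constant at most $Ce^{-c(i-n)}$.*

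*Proof* By (2), $Q_i^x=\epsilon x+(1-\epsilon)R_i^x$, where $\epsilon=e^{-\beta L}$ and $R_i^x$ is a kernel with bounded first and second derivatives. Choose between the two terms with independent coins. A run of $L$ choices of the first term erases the past.

Let $\ell_i$ count the vertices from the start of the last complete run up to $i$, with $\ell_i=i$ if there is none. Its tail is geometric, uniformly in $i$. Given the coins, the law of $s_i$ is a product of $\ell_i$ kernels, so its derivatives are $O(\ell_i)$ and $O(\ell_i^2)$. Given the coins, restarting has no effect unless $\ell_i\ge i-n$, and in that case both laws have Lipschitz constant $O(\ell_i)$. Now average over the coins. ■

Exchanging two labels $k,l\ge1$ and using Lemma 1 gives

$$|b_k^i(x)-b_l^i(x)|\le C|x_k-x_l|.\tag{3}$$

**Lemma 2** *There are uniformly bounded martingale differences $\xi_{i,k}$ such that, for $1\le k\le K_n$ and $m\ge n$,*

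$$x_k(m)-x_k(n)=\sum_{i=n+1}^m\gamma_i\big(b_k^i(x(i-1))+\xi_{i,k}\big)+O(1/n).\tag{4}$$

*Let $\mathcal E_{n_0}$ be the event that*

$$\Big|x_k(m)-x_k(n)-\sum_{i=n+1}^m\gamma_i\,b_k^i(x(i-1))\Big|\le n^{-1/3}\tag{5}$$

*for all $m\ge n\ge n_0$ and $1\le k\le K_n$. Then $\mathbb P(\mathcal E_{n_0}\mid\mathcal F_{n_0})\to1$ uniformly. In particular, some $\mathcal E_{n_0}$ occurs almost surely.*

*The same holds with $f^i$ replaced by $g^i$, provided the sums $\sum_{i\le n}(g^i-f^i)$ are uniformly bounded and uniformly Lipschitz.*

*Proof* By Lemma 1, the function
$$u_k^n(x,s)=\sum_{i>n}\big(\mathbb P_x(z_i=k\mid s_n=s)-f_k^i(x)\big),$$
where conditioning means restarting, is bounded and Lipschitz in $x$. With $x=x(i-1)$, put

$$\xi_{i,k}=\mathbf 1_{z_i=k}-f_k^i(x)+u_k^i(x,s_i)-u_k^{i-1}(x,s_{i-1}).\tag{6}$$

A label created at time $i$ has weight zero under $x(i-1)$, so it acts in (1) exactly as the label $0$ does. The Markov property of the frozen chain therefore gives $\mathbb E[\xi_{i,k}\mid\mathcal F_{i-1}]=0$.

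We have $x_k(i)-x_k(i-1)=\gamma_i(\mathbf 1_{z_i=k}-x_k(i-1))$ and $u_k^i(x(i-1),s_i)=u_k^i(x(i),s_i)+O(1/i)$. Summation by parts gives (4). By the maximal Azuma inequality, (5) fails for a given large $n$ and a given $k$ with conditional probability at most $2e^{-cn^{1/3}}$. Sum this bound over $k\le n$ and $n\ge n_0$.

For the last assertion, add $\sum_{i\le n}(g^i-f^i)$ to $u^n$. ■

**Lemma 3 (Ties are broken)** *Let $k,l\ge1$ be distinct. Let $\mathcal U\subset\mathcal X$ be a set on which $x_k$ and $x_l$ are bounded away from zero and $(x_k-x_l)(b_k^i-b_l^i)\ge0$ for all $i$. Then the event that $x(n)\in\mathcal U$ for all large $n$ and $x_k(n)-x_l(n)\to0$ has probability zero.*

*Proof* Put $Y=x_k-x_l$, $a_i=(b_k^i-b_l^i)(x(i-1))$ and $\xi_i=\xi_{i,k}-\xi_{i,l}$.

We first bound the noise from below. By (6), the sum of the $\xi_i$ over a window $(t,t+\ell]$ equals $\sum(\mathbf 1_{z_i=k}-\mathbf 1_{z_i=l})$, plus an $\mathcal F_t$-measurable term, plus $O(1+\ell^2/t)$. Fix a large $\ell$, and let $t$ be large with $x(t)\in\mathcal U$. By (2), the window is entirely labelled $k$ with conditional probability at least $c$, and likewise for $l$. The sums in these two cases differ by at least $\ell$. Hence $\sum_{t<i\le t+\ell}\mathbb E[\xi_i^2\mid\mathcal F_t]\ge c$.

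Now condition on $\mathcal F_n$, with $n$ large, and let $A\in(0,1)$. Let $\theta$ be the first time $m\ge n$ at which $x(m)\notin\mathcal U$ or $|Y(m)|\ge A/\sqrt n$. By (4),
$$\tilde Y_m:=Y(n)+\sum_{i=n+1}^m\gamma_i(a_i+\xi_i)=Y(m)+O(1/n).$$
For $n<i\le\theta$, the sign assumption and (3) give $a_i\tilde Y_{i-1}\ge-Cn^{-3/2}$. Expand $\tilde Y^2$ and cut $(n,2n]$ into windows of length $\ell$. If $\theta>n$, we obtain
$$\frac{A^2+o(1)}n\ \ge\ \mathbb E\tilde Y_{\theta\wedge2n}^2\ \ge\ \frac cn\,\mathbb P(\theta>2n)-Cn^{-3/2}.$$
Thus $\mathbb P(\theta\le2n)\ge1/2$ for a small fixed $A$.

Suppose $Y(\theta)\ge A/\sqrt n$, the other sign being symmetric. A martingale started at zero with variance at most $V$ reaches $(-\infty,-a]$ with probability at most $V/(V+a^2)$. Here $V=O(1/n)$. So, with probability at least $c$, the sums $\sum_{\theta<i\le m}\gamma_i\xi_i$ all exceed $-A/(2\sqrt n)$. On that event, induction using (4) gives $Y(m)\ge A/(3\sqrt n)$ until $x(m)$ leaves $\mathcal U$.

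For fixed $n_0$, the event $\{x(m)\in\mathcal U\text{ for }m\ge n_0,\ Y\to0\}$ therefore has probability at most $1-c$ given $\mathcal F_n$, for all large $n$. By Lévy's zero–one law it is null. ■

### A.2 Drift estimates

**Lemma 4 (A majority is amplified)** *Let $k,l\ge1$ be distinct.*

*(a) If $x_k\ge1/2$ then $b_k^i(x)\ge0$. If $x_k$ lies in a fixed compact subset of $(1/2,1)$, then $b_k^i(x)\ge c\chi_i$.*

*(b) If $x_k=1/2$ and $0<x_l<1/2$, then $b_k^i(x)\ge c(x)\chi_i$ with $c(x)>0$.*

*(c) In a neighbourhood of $(e_k+e_l)/2$, we have $(x_k-x_l)(b_k^i-b_l^i)\ge0$ for all $i$.*

*Proof* Let $\psi(h)=1/(1+e^{-h})$ and $x_k=\psi(h)$; the case $x_k=1$ is trivial. Let $d_i$ be the number of parents of $i$. Every label other than $k$ occurs on at most $d_i-\tilde n_{i,k}$ parents, so

$$Q_i^x(k)\ge\psi\big(h+\beta(2\tilde n_{i,k}-d_i)\big).\tag{7}$$

Equality holds when $x$ is supported on $\{k,l\}$. Let $\omega_i$ be the indicator of label $k$ in that two-label chain. The right side of (7) increases with $\tilde n_{i,k}$. Hence the two-label chain is monotone, and the chains can be coupled so that $\mathbf 1_{z_i=k}\ge\omega_i$. It follows that $f_k^i(x)\ge g_i(h):=\mathbb E\omega_i$.

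For $j\le i$, let $\pi_j$ be the conditional probability that $\omega_j=1$ given $\omega_1,\dots,\omega_{j-1}$. Given the same variables, let $\Delta_j$ be the change in the conditional mean of $\omega_i$ when $\omega_j$ is switched from $0$ to $1$. Monotonicity gives $0\le\Delta_j\le1$. The score with respect to $h$ is $\sum_j(\omega_j-\pi_j)$, and $\omega_i-g_i=\sum_j\Delta_j(\omega_j-\pi_j)$. Therefore
$$g_i'=\sum_j\mathbb E[\pi_j(1-\pi_j)\Delta_j],\qquad g_i(1-g_i)=\sum_j\mathbb E[\pi_j(1-\pi_j)\Delta_j^2].$$

For bounded $h$, all the $\pi_j$ lie in $[c,1-c]$. If $j$ is a parent of $i$, this gives $\Delta_j\le1-c$. Also $\Delta_j\ge c$, because in the monotone coupling the switch raises $\tilde n_{i,k}$ by at least one. Thus

$$g_i'\ge g_i(1-g_i)+c\chi_i,\qquad g_i(0)=1/2.\tag{8}$$

Integrating gives $g_i(h)\ge\psi(h+c\chi_ih)$ for bounded $h\ge0$, which proves (a).

For (b), let $\chi_i=1$. By (2), all parents of $i$ have label $l$ with probability at least $(e^{-\beta L}x_l)^L$. On this event (7) is strict by a margin depending only on $x,\beta,L$. Hence $f_k^i(x)\ge g_i(0)+c(x)$.

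For (c), let $\chi_i=1$. By (8), the derivative of $b_k^i-b_l^i$ in the direction $e_k-e_l$ is at least $c$ at $(e_k+e_l)/2$. By Lemma 1 it stays positive in a ball that does not depend on $i$. Since $b_k^i-b_l^i$ vanishes when $x_k=x_l$, the claim follows. ■

**Lemma 5 (Small clusters lose mass)** *For each $a>0$ there are $\delta\in(0,a)$ and $c>0$, depending only on $a,\beta,L$, with the following property. If $x_*\ge a$ and $B\subset\{1,2,\dots\}$ contains every $k\ge1$ with $x_k>\delta$, then*
$$\sum_{k\in B}b_k^i(x)\ge c\chi_i\Big(1-\sum_{k\in B}x_k\Big).$$

*Proof* Let $\chi_i=1$. By (2), a given parent carries a label of weight $x_*$ with probability at least $e^{-\beta L}a$. In that case $Z_i\ge1+(e^\beta-1)a$. Since $Z_i\ge1$ always, $\mathbb E_x[1/Z_i]\le1-2c$. For $l\notin B$, including $l=0$,
$$\phi_l^i\le\mathbb E_x[1/Z_i]+e^{\beta L}\,\mathbb P_x(\tilde n_{i,l}\ge1)\le1-2c+Le^{2\beta L}\delta.$$
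This is at most $1-c$ for small $\delta$. Finally, $\sum_{k\in B}b_k^i=\sum_{l\notin B}x_l(1-\phi_l^i)$. ■

We now consider the property that larger clusters grow at a higher rate:

$$\phi_k^i(x)-\phi_l^i(x)\ge c\chi_i\,x_k^L(x_k-x_l)\quad\text{for all }i\text{ and all }k,l\ge1\text{ with }x_k\ge x_l.\tag{9}$$

**Lemma 6** *There is $a_0=a_0(\beta,L)\in(0,1)$ such that (9) holds uniformly on $\{x_*\le a_0\}$. Under the assumptions of Theorem 3(ii), it holds uniformly on $\mathcal X$.*

*Proof* Let $\chi_i=1$. For an assignment $v=(v_j)$ of labels to the parents of $i$,
$$\frac{\mathbb P_x(\text{the parents have labels }v)}{Z_i(v)}=I_v(x)\prod_jx_{v_j},$$
where $I_v(x)$ is the expectation of
$$H=Z_i^{-1}\prod_j e^{\beta\tilde n_{j,v_j}}/Z_j$$
in the chain where each parent $j$ is forced to take the label $v_j$. The variable $H$ is bounded above and away from zero, and it is Lipschitz in $x$. It depends only on $s_{i-L-1}$ and the next $L$ steps. By Lemma 1, $\log I_v$ is $\Lambda$-Lipschitz for some $\Lambda=\Lambda(\beta,L)$.

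Let $v$ contain more $k$'s than $l$'s, and let $v'$ be obtained by exchanging these two labels. Then $I_{v'}(x)=I_v(x')$, where $x'$ is $x$ with the entries $k$ and $l$ exchanged. Suppose $0<x_k\le1/(4\Lambda)$ and put $t=1-x_l/x_k$. The displayed quantity for $v'$ is then at most that for $v$ multiplied by
$$(1-t)e^{2\Lambda x_kt}\le(1-t)e^{t/2}\le1-t/2.$$
Pair $v$ with $v'$ in $\phi_k^i-\phi_l^i=\mathbb E_x[(e^{\beta\tilde n_{i,k}}-e^{\beta\tilde n_{i,l}})/Z_i]$. Every pair contributes a nonnegative amount, and $v=(k,\dots,k)$ contributes at least $ctx_k^L$. Since $t\ge x_k-x_l$, this proves (9).

For the second claim it suffices to show $\Lambda\le1/4$. The constants below depend only on $D$, for $\beta\le1$. Couple the forced chains for two weight vectors $x$ and $y$ maximally at each step. Let $\varepsilon_j$ be the probability that they disagree at $j$. Since $Q_j^x\ge e^{-\beta D}x$ whatever the parents' labels,
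$$\varepsilon_j\le C\|x-y\|+(1-e^{-\beta D})\sum_{j'\text{ parent of }j}\varepsilon_{j'}.$$
If $D(1-e^{-\beta D})\le1/2$, induction gives $\varepsilon_j\le2C\|x-y\|$. Now $H$ depends on at most $D^2$ unforced labels, equals $1+O(\beta)$, and is $O(\beta)$-Lipschitz in $x$. Hence $\Lambda=O(\beta)$. ■

**Lemma 7** *Suppose (9) holds uniformly on $\{x_*\le a\}$. Then $x_*(n)\to1$ almost surely on the event that $x_*(n)\le a$ for all large $n$.*

*Proof* Work on this event and on some $\mathcal E_{n_0}$. Put
$$\Gamma(x)=x_*-\sum_{l\ge1}x_l^2=x_0x_*+\sum_{l\ge1}x_l(x_*-x_l).$$
We have $\sum_{l\ge0}x_l\phi_l^i=1$, and $\phi_0^i=\phi_l^i$ for any $l\ge1$ with $x_l=0$. So if $x_k=x_*$, then (9) gives
$$b_k^i=x_k\sum_{l\ge0}x_l(\phi_k^i-\phi_l^i)\ge c\chi_i\,x_*^{L+1}\Gamma.$$

Cut $[n,\infty)$ at the times $n_1=n$ and $n_{j+1}=n_j+\lceil n_j^{5/6}\rceil$. In each window, apply (5) to the cluster that leads at its start. This cluster stays within $O(n_j^{-1/6})$ of the lead, and the $\gamma_i$ in the window sum to $O(n_j^{-1/6})$. By (3), the total error in the window is $O(n_j^{-1/3})$. Summing over windows,

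$$x_*(m)\ge x_*(n)+c\sum_{i=n+1}^m\gamma_i\chi_i\,(x_*^{L+1}\Gamma)(x(i-1))-Cn^{-1/6}.\tag{10}$$

In particular, $x_*(n)$ has a limit $\mu$.

Suppose $\mu=0$. Then (10) gives $x_*(n)\le Cn^{-1/6}$, and so $Z_i\to1$. Let $X_i=\mathbf 1_{z_i=1}/(N_1(i-1)-\sigma)$ for $i\ge2$. Since $\sum X_i^2\le\sum_j(j-\sigma)^{-2}$, the martingale $\sum(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])$ converges. Moreover $\mathbb E[X_i\mid\mathcal F_{i-1}]\ge\gamma_{i-1}/Z_i$, and $\sum_{i\le n}X_i=\log N_1(n)+O(1)$. Hence $N_1(n)\ge n^{1-o(1)}$, a contradiction.

Thus $\mu>0$, and (10) shows that $\sum\gamma_i\chi_i\Gamma(x(i-1))<\infty$. If $\Gamma(x(n))\ge\eta$, then $\Gamma\ge\eta/2$ during $[n,(1+c\eta)n]$, which contributes a fixed positive amount to this series. Therefore $\Gamma(x(n))\to0$.

It follows that eventually no cluster has weight in $[\mu/3,2\mu/3]$. Since the steps tend to zero, the set of clusters above $\mu/2$ is eventually constant. Their weights tend to $\mu$, and the remaining mass is at most $\Gamma/(x_*-\mu/2)\to0$. So $x(n)$ converges in $\ell^1$ to the uniform vector on a finite set of labels.

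Suppose this set contains two labels $k,l$. At the uniform vector, $\phi_k^i=\phi_l^i=1$ by symmetry. Near it, if $x_*\le a$ and $x_k\ge x_l$, Lemma 1 and (9) give
$$b_k^i-b_l^i=(x_k-x_l)(\phi_k^i-1)+x_l(\phi_k^i-\phi_l^i)\ge0.$$
There are countably many such sets of labels, and Lemma 3 excludes each of them. Hence $\mu=1$. ■

### A.3 Proof of Theorem 1

(i) Suppose that $\mathcal E_n$ occurs and that $x_k(n)>1/2+2n^{-1/3}$ for some $k\ge1$. By (5), Lemma 4(a) and induction, $x_k(m)\ge x_k(n)-n^{-1/3}$ for all $m\ge n$. The drift series in (5) then has nonnegative terms and bounded partial sums. So it converges, and $x_k(m)$ converges too. A limit in $(1/2,1)$ would make the series diverge, by Lemma 4(a). Hence $x_k(m)\to1$.

Such $n$ and $k$ exist almost surely on $\{\limsup p_1(n)>1/2\}$. They also exist with positive probability: take $z_1=\dots=z_n$ with $n$ large and apply Lemma 2.

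(ii) Suppose $p(n)\to p$. Lemmas 6 and 7 give $p_1\ge a_0$. Take $\delta$ from Lemma 5 with $a=a_0/2$, and choose $\delta'\in(\delta/2,\delta)$ that is not an entry of $p$. Since the steps tend to zero, the finite set $B$ of clusters with weight above $\delta'$ is eventually constant, and each of their weights converges.

Sum (5) over $k\in B$. Lemma 5 shows that $\sum_i\gamma_i\chi_i\big(1-\sum_{k\in B}x_k(i-1)\big)<\infty$. So the limiting weights in $B$ sum to one. This proves the first two claims, with $\delta/2$ as the constant. It also shows that $x(n)$ converges in $\ell^1$.

Suppose $p_1=1/2$. If $|B|\ge3$, Lemmas 4(b) and 1 show that the largest cluster eventually has drift at least $c\chi_i$, contradicting (5). If $|B|=2$, the limit is some $(e_k+e_l)/2$, which Lemmas 4(c) and 3 exclude. ■

### A.4 Proof of Theorem 2

Fix $q\ge3$. The *dual discriminator* is the operation defined by $d(a,b,c)=a$ if $a=b$, and $d(a,b,c)=c$ otherwise. Let $\mathcal W$ be the set of words in $\{1,\dots,q\}^M$ in which each of the $q$ letters appears at least once and fewer than $M/2$ times. The next lemma follows the ideas of [7, 2].

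**Lemma 8** *If $\Phi:\mathcal W\to\{1,\dots,q\}$ commutes with permutations of the alphabet, then some formula built from $d$ and the coordinates $w_1,\dots,w_M$ agrees with $\Phi$ on $\mathcal W$.*

*Proof* We first match $\Phi$ on two words $w,w'$. If they differ by a permutation of the alphabet, any coordinate $j$ with $w_j=\Phi(w)$ will do.

Otherwise, let $\mathcal R$ be the set of pairs $(\Psi(w),\Psi(w'))$ as $\Psi$ ranges over formulas, viewed in a $q\times q$ array. It contains every $(w_j,w'_j)$, so it meets every row and every column. It is closed under $d$ applied coordinatewise. Applying $d$ to $(u,v_1),(u,v_2),(y,y')$ with $v_1\ne v_2$ gives $(u,y')$. Hence a row that contains two elements of $\mathcal R$ is full, and the same holds for columns.

The two words have different equality patterns. After possibly exchanging them, some row $u$ therefore contains two elements and is full. An element outside this row makes some column $v$ full. The letter $u$ fills less than half of $w$, and $v$ fills less than half of $w'$. So there is $j$ with $w_j\ne u$ and $w'_j\ne v$, and column $w'_j$ is full as well. Every row now has two elements, so $\mathcal R$ is the whole array.

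To match $\Phi$ on a set of three or more words, use induction to choose three formulas, each matching it on all but a different one of these words. Then apply $d$ to them. This works because $d$ returns any value shared by two of its arguments. ■

A *block* is a finite ordered graph with $M$ parentless vertices, called roots, followed by other vertices. Its last vertex is joined to all its roots and, when blocks are placed in sequence, to the first root of the preceding block. Any sequence drawn from finitely many block types is an admissible graph.

In the frozen chain all roots are independent with law $x$. So, except for the first block, the average $F(x)$ of $f^i(x)$ over a block depends only on its type. We call $F$ the *response* of the block.

Let $\Sigma\subset\mathcal X$ be the simplex on $\{1,\dots,q\}$, with the Euclidean metric, and set
$$U=\{y\in\Sigma:\ \max y_k<1/2,\ \ \max y_k<e^\beta\min y_k\}.$$

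**Lemma 9 (Blocks realise arbitrary responses)** *Let $G:\Sigma\to\Sigma$ be smooth and commute with permutations of the coordinates. For every closed ball $K\subset U$, there are blocks whose responses are arbitrarily close to $G$ in $C^1(K)$.*

*Proof* On $K$, the logarithm of each probability (1) has a gradient bounded independently of the number of parents. So for any function $X$ of the labels of a graph with $N$ vertices,

$$|\mathbb E_yX|+|\nabla\mathbb E_yX|\le CN\,\mathbb E_y|X|,\qquad y\in K.\tag{11}$$

*Formulas.* Let $w$ be the word formed by the roots, and let $\hat w$ be its empirical distribution. The Bernstein polynomials $\mathbb E_yG(\hat w)$ converge to $G$ in $C^1$ as $M\to\infty$. Also $\mathbb P_y(w\notin\mathcal W)\le Ce^{-cM}$ on $K$.

For $w\in\mathcal W$, order the letters by first appearance. For $1\le t\le M^2$, let $\Phi_t(w)$ be the first letter at which the cumulative mass of $G(\hat w)$ reaches $t/M^2$. Lemma 8 gives a formula $\Psi_t$ for $\Phi_t$. On $\mathcal W$ we have $M^{-2}\sum_te_{\Psi_t(w)}=G(\hat w)+O(M^{-2})$. By (11), the average over $t$ of the laws of $\Psi_t(w)$ tends to $G$ in $C^1(K)$. Fix a large $M$.

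*Implementation.* We represent each node of each formula by its own *bundle* of $3B$ vertices. For a leaf $w_j$, first create $3B$ vertices whose only parent is the $j$th root. By the definition of $U$, their most likely label is $w_j$, by a margin that is uniform on $K$. With probability $1-O(e^{-cB})$, the count of $w_j$ among them exceeds every other count by $cB$. Join each vertex of the leaf bundle to all these vertices.

For a gate $d(a,b,c)$, join each vertex of its bundle to $2B$ vertices of the bundle for $a$, to $2B$ vertices of the bundle for $b$, and to all $3B$ vertices of the bundle for $c$. If these three bundles carry their intended labels, then $d(a,b,c)$ leads among the parents by at least $B$.

By (1) and a union bound, all bundles carry their intended labels with probability $1-O(Be^{-cB})$. Finally, attach to each of the $M^2$ output bundles $B'$ terminal vertices, each joined to the whole bundle.

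Apply (11) to the graph with just one terminal vertex retained. The law of that vertex is within $O(B^2e^{-cB})$ of the law of the corresponding $\Psi_t(w)$ in $C^1(K)$, whatever the value of $B'$. Take $B$ large, and then take $B'$ so large that the other vertices make a negligible contribution to $F$. ■

We shall prescribe $G$ only near a small ball $K$. It is then extended by symmetry to the images of $K$, and interpolated to the uniform vector elsewhere with a symmetric cutoff.

**Following the response.** Take finitely many block types with responses $F_J$, and weights $\lambda_J>0$ summing to one. Arrange the blocks so that type $J$ occupies $\lambda_Jn+O(1)$ of the first $n$ vertices. Always appending a type with the largest deficit achieves this. Then Lemma 2 also holds with $f^i$ replaced by $F=\sum\lambda_JF_J$.

Fix $y^0\in U$ and a large $n$. With positive probability, there are exactly $q$ clusters at time $n$, we have $\|x(n)-y^0\|=O(1/n)$, and both versions of $\mathcal E_n$ occur. We work on this event.

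Let $T=1-\sum_{k=1}^qx_k$. Lemma 5 with $a=1/(2q)$, (5) and induction give $T(m)=O(n^{-1/3})$ for all $m\ge n$. As in Appendix A.3, the drift series converges and $T(m)\to0$.

Put $y_k(m)=x_k(m)+T(m)/q$, so that $y(m)\in\Sigma$. For any $n'\ge n$, apply (5) from time $n'$ with drift $F(x)-x$, and subtract its error term from $y$. This gives a sequence $\tilde y(m)=y(m)+O(n'^{-1/3})$, $m\ge n'$. As long as it stays in $\Sigma$, it satisfies

$$\tilde y(m)=\tilde y(m-1)+\gamma_m\big(F(\tilde y(m-1))-\tilde y(m-1)+\zeta_m\big),\qquad|\zeta_m|\le\epsilon_{n'},\tag{12}$$

where $\epsilon_{n'}=C\big(n'^{-1/3}+\sup_{m\ge n'}T(m)\big)$. Note that $\epsilon_{n'}=O(n^{-1/3})$, and that $\epsilon_{n'}\to0$ as $n'\to\infty$.

**Proof of (i).** The assumptions say that $p\in U$. Group the indices into classes $J$ on which $p$ takes the same value, and let $u_J$ be the uniform vector on $J$. By Lemma 9, choose $F_J$ close in $C^1$ to the constant $u_J$ on a small ball $K$ centred at $p$.

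By symmetry, $F_J(p)$ lies in the span of the vectors $u_{J'}$. In this basis $p$ has positive coefficients. So, if the approximations are close enough, $p=\sum_J\lambda_JF_J(p)$ with all $\lambda_J>0$, and these coefficients sum to one. The map $F=\sum\lambda_JF_J$ fixes $p$, and we may assume it is $1/2$-Lipschitz on $K$.

Take $y^0=p$. By (12),
$$|\tilde y(m)-p|\le(1-\gamma_m/2)\,|\tilde y(m-1)-p|+\gamma_m\epsilon_{n'}.$$
With $n'=n$, this keeps $y(m)$ within $O(n^{-1/3})$ of $p$. For general $n'$ it then gives $\limsup_m|y(m)-p|\le C\epsilon_{n'}$. Hence $y(m)\to p$.

**Proof of (ii).** Let $q=3$. The set $U$ is a neighbourhood of the uniform vector, so it contains a small closed disc $K$ on which $y_1>y_2>y_3$. Identify $K$ with $\{v\in\mathbb C:|v|\le3\}$. For a small $\kappa>0$, choose $G$ so that on $K$
$$G(v)-v=\kappa\,(2-|v|^2+\mathrm i)\,v.$$
This field points outwards on $|v|=1$ and inwards on $|v|=2$, and it has no zero with $1/2\le|v|\le3$. By Lemma 9, some block has a response $F$ for which $F(v)-v$ has the same properties. Repeat this block periodically, and choose $y^0$ on $|v|=3/2$.

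For large $n$, the steps and errors in (12) are small, so $\tilde y$ cannot leave the annulus $1\le|v|\le2$. If $y(m)$ converged, then by (5) its limit would be a zero of $F(v)-v$ with $1/2\le|v|\le3$. There is no such zero. Since $T\to0$ and the coordinates keep their order on $K$, the sequence $p(m)$ does not converge. ■

### A.5 Proof of Theorem 3

Part (ii) follows from Lemma 6 and Lemma 7 with $a=1$.

For (i), let $\mathcal H$ be the graph on $\mathbb Z/r\mathbb Z$ that joins $j$ to $j-s$ for each $s\in S$. The condition $S=r-S$ makes this relation symmetric. Store $z_i$ at the site $i\bmod r$. For $i>r$, the labels of the parents of $i$ are exactly the labels currently stored at the neighbours of this site. The frozen chain is therefore the systematic-scan Gibbs sampler for the Potts law

$$\nu_x(w)\propto\prod_jx_{w_j}\prod_{\{j,j'\}\in E(\mathcal H)}\big(1+(e^\beta-1)\mathbf 1_{w_j=w_{j'}\ne0}\big).\tag{13}$$

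By rotation invariance, all sites have the same marginal $f(x)$ under $\nu_x$. This law is Lipschitz in $x$ and invariant under each update. Restarting from it, Lemma 1 shows that $f^i-f$ has exponentially small norm and Lipschitz constant. So Lemmas 2, 3 and 7 apply with $f$ in place of $f^i$, and it remains to check (9) for $f$.

Expand the product over edges in (13). An edge set $A$ receives the weight
$$(e^\beta-1)^{|A|}\prod_{\mathcal C}P_{|\mathcal C|},\qquad P_1=1,\quad P_j=\sum_{k\ge1}x_k^j\ \ (j\ge2),$$
where $\mathcal C$ runs over the components of $A$. Given $A$, an isolated site has law $x$, and a component of size $j\ge2$ takes the label $k\ge1$ with probability $x_k^j/P_j$. We may assume $x_*>0$. Let $\rho_j$ be the probability that the component of a given site has size $j$. Then $f_k=x_k\phi_k$, with
$$\phi_0=\rho_1,\qquad\phi_k=\rho_1+\sum_{j=2}^r\frac{\rho_j}{P_j}\,x_k^{j-1}\quad(k\ge1).$$

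The total weight of all edge sets is at most $e^{\beta|E(\mathcal H)|}$. Keeping only a set that consists of one edge at the given site, we get
$$\rho_2/P_2\ge(e^\beta-1)\,e^{-\beta|E(\mathcal H)|}.$$
Hence $\phi_k-\phi_l\ge c(x_k-x_l)$ whenever $k,l\ge1$ and $x_k\ge x_l$. This implies (9), and Lemma 7 with $a=1$ gives $p_1(n)\to1$. ■
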